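# Near-Optimal Monotone Policy Improvement in Offline Reinforcement Learning via Policy Splicing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning (RL) when the learned policy replaces a given one, and must be both $\epsilon$-optimal and no worse than its predecessor at any state and time. Exact policy iteration is monotone in this sense, whereas variance-reduced algorithms are monotone only in a lower bound on the value. We determine the cost of true monotonicity in tabular Markov decision processes (MDPs). With horizon $H$ and minimal state-action probability $d_m$, the episode complexity is $\widetilde\Theta(H^4/d_m\epsilon^2)$. The rate is the same for stationary and non-stationary transitions, although unconstrained learning scales as $H^2$ in the first case and $H^3$ in the second. The lower bound needs only four states and two actions, and we extend it to policies that may lose a prescribed amount. In discounted MDPs with $S$ states, monotonicity multiplies the sample complexity by $\min\{S,(1-\gamma)^{-1}\}^2$, up to logarithmic factors.

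## 1 Introduction

A policy learned from logged data usually replaces one that is already in use, which we call the *incumbent*. A higher average return may not justify the replacement. A patient halfway through a treatment, for example, may ask whether continuing with the new protocol is as good as reverting to the old one. If the model is known, the policy improvement theorem (Howard, 1960) gives this assurance at every state.

For an unknown model, Yin, Bai and Wang (2021b) proposed the variance reduction algorithm OPDVR. They obtain $\widetilde O(H^3/d_m\epsilon^2)$ episodes for non-stationary transitions and $\widetilde O(H^2/d_m\epsilon^2)$ for stationary ones. Each round of OPDVR receives a policy together with a certified lower bound on its value, and changes an action only where that bound can be raised. The certificates therefore increase. The true values need not, because a certificate can lie below the true value of the policy it accompanies. This leads to our question:

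> *How much offline data is needed to reach a near-optimal policy without lowering the true value anywhere?*

One might expect to pay only for an additional hypothesis test. In fact the cost is polynomial in the horizon. If a change cannot be certified at one step, it must be withheld. Withholding it removes the margin that would have certified a change one step earlier, and this can repeat throughout the episode.

**Our contributions.**

- We give an algorithm, Off-Policy Splicing (OPS), that returns an $\epsilon$-optimal Markov policy dominating the incumbent from $\widetilde O(H^4/d_m\epsilon^2)$ episodes (Theorem 3.2).
- We prove a matching lower bound for a stationary MDP with four states (Theorem 4.1). It applies to randomized, history-dependent outputs. If a loss of $\eta\le\epsilon/\sqrt H$ is tolerated, the rate is $\widetilde\Theta\big(H^2/(d_m\max\{\eta,\epsilon/H\}^2)\big)$, with or without stationarity.
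- For non-stationary transitions, $H^4$ remains necessary even when the incumbent is the policy that logged the data (Theorem 3.3).
- For discounted MDPs we prove matching bounds in which the price of monotonicity depends on the number of states (Theorem 4.2).

*Table 1: Minimax rates up to logarithmic factors. Here $\bar H=(1-\gamma)^{-1}$. The last row counts transitions and the others count episodes.*

| Setting | $\epsilon$-optimal (Yin et al., 2021a,b) | $\epsilon$-optimal and nowhere worse (this paper) |
|---|---|---|
| Non-stationary | $H^3/d_m\epsilon^2$ | $H^4/d_m\epsilon^2$ |
| Stationary | $H^2/d_m\epsilon^2$ | $H^4/d_m\epsilon^2$ |
| Discounted | $\bar H^3/d_m\epsilon^2$ | $\min\{S,\bar H\}^2\,\bar H^3/d_m\epsilon^2$ |

**Related work.** The closest literature is on safe policy improvement. Most of its guarantees concern the return from one initial distribution (Thomas et al., 2015; Petrik et al., 2016; Laroche et al., 2019; Sharma et al., 2024). Nadjahi et al. (2019) and Scholl et al. (2022) give state-wise guarantees that permit a positive loss. To our knowledge, no earlier work determines the sample complexity of state-wise safety together with near-optimality, or separates it from that of ordinary learning.

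Several of our tools are inherited. Combining policies by comparing their values underlies option interruption (Sutton et al., 1999), policy switching (Chang et al., 2004) and generalized policy improvement (Barreto et al., 2017). We add thresholds that preserve exact dominance when the comparison is inexact. We assemble rollouts from stored transitions as in Kearns et al. (1999) and Fonteneau et al. (2013), and handle random visit counts with the fictitious estimator idea of Xie et al. (2019). Our stationary hard instances reuse the slowly absorbed "bandit states" of Yin et al. (2021b). The backward unraveling that we build from them resembles the centipede game (Rosenthal, 1981).

**Paper organization.** Section 2 defines the problem. Sections 3 and 4 treat non-stationary and stationary transitions, and Section 5 discusses the assumptions. Complete proofs are in the appendix.

## 2 Preliminaries

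A finite-horizon MDP has $S$ states, $A$ actions, an initial distribution $d_1$, unknown kernels $P_t$ and known rewards $r_t\in[0,1]$, for $t\in[H]$. It is *stationary* if $P_t$ and $r_t$ do not depend on $t$.

A policy maps each history $\tau=(s_1,a_1,\dots,s_t)$ to a distribution over actions. We write $V^\pi(\tau)$ for its expected reward over steps $t,\dots,H$ when run from $\tau$. For a Markov policy this is the usual $V_t^\pi(s_t)$. The optimal value is $V_t^\star$. The notation $\widetilde O$ hides polylogarithmic factors in $H,S,A,1/\epsilon,1/\delta$.

### 2.1 Offline improvement problem

The learner sees $n$ independent episodes of a Markov behavior policy $\mu$, whose state-action marginals are $d_t^\mu$. It is also given a Markov incumbent $\pi^{\rm old}$, possibly randomized, whose value $V^{\rm old}$ is unknown.

**Definition 2.1.** Let $\epsilon>0$ and $0\le\eta\le\epsilon$. A policy $\pi$ is *$\eta$-safe* if
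$$V^\pi(\tau)\ge V_t^{\rm old}(s_t)-\eta\qquad\text{for every history }\tau=(s_1,a_1,\dots,s_t).$$
It is an *$(\epsilon,\eta)$-improvement* if, in addition, $V^\pi(s)\ge V_1^\star(s)-\epsilon$ for every initial state $s$.

The main case is $\eta=0$. For a Markov policy, safety then reads $V_t^\pi\ge V_t^{\rm old}$ for all $t$.

**Assumption 2.2 (Two-policy coverage).** For some optimal Markov policy $\pi^\star$ and a known $d_m>0$, we have $d_t^\mu(s,a)\ge d_m$ whenever $\pi_t^\star(a|s)>0$ or $\pi_t^{\rm old}(a|s)>0$.

Our upper bounds use only this assumption. Our lower bounds hold under *full coverage*, meaning $d_t^\mu(s,a)\ge d_m$ for all $t,s,a$.

## 3 Policy splicing for offline RL

### 3.1 Review: the monotonicity property

Let $W$ be a function of histories that vanishes at time $H+1$, and let $\tau'$ be the history one step after $\tau$. Then
$$W(\tau)\le\mathbb E_\pi[r_t+W(\tau')\mid\tau]\ \text{ for all }\tau\quad\Longrightarrow\quad W\le V^\pi. \tag{1}$$
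This follows by iterating the hypothesis. The same holds in discounted MDPs for bounded $W$, with $\gamma W(\tau')$ in place of $W(\tau')$.

Sidford et al. (2018) and Yin et al. (2021b) apply (1) to a function $W$ that their algorithms compute. We need $W\ge V^{\rm old}$, where $V^{\rm old}$ is unknown. We therefore define $W$ through the true values and use it only in the analysis.

### 3.2 OPS: splicing a candidate into the incumbent

Let $\pi^{\rm new}$ be a candidate Markov policy and put $G_t=V_t^{\rm new}-V_t^{\rm old}$. Suppose that $\|\widehat G_t-G_t\|_\infty\le\Delta$ for all $t$. We combine the two policies by one of two rules.

- **Sloped rule.** At $(t,s)$, follow $\pi^{\rm new}$ if $\widehat G_t(s)>(2(H-t)+1)\Delta$. Otherwise follow $\pi^{\rm old}$.
- **One-bit rule.** Keep a mode, initially "old". On reaching $(t,s)$, set it to "new" if $\widehat G_t(s)>\Delta$ and to "old" if $\widehat G_t(s)<-\Delta$. Otherwise leave it unchanged. Then follow the policy that the mode names.

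The sloped rule demands more evidence early in the episode. An early change must leave room for the later changes that will be withheld.

**Lemma 3.1.** After every history, the value of the sloped rule is at least $\max\{V^{\rm old},V^{\rm new}-2H\Delta\}$. The value of the one-bit rule is at least $\max\{V^{\rm old},V^{\rm new}\}-2\Delta$.

**Algorithm 1 (OPS).** Put $\beta=\max\{\eta,\epsilon/H\}$ and $\Delta=\beta/4$.

1. Split the data into $\mathcal D_0,\mathcal D_1,\mathcal D_2$, each with $k=\lfloor n/3\rfloor$ episodes. Let $\mathcal C$ be the set of triples $(t,s,a)$ with at least $kd_m/2$ visits in $\mathcal D_0$. Put $N=\lfloor kd_m/8\rfloor$.
2. Return $\pi^{\rm old}$ if it uses a triple outside $\mathcal C$, or if some triple of $\mathcal C$ has fewer than $N$ visits in $\mathcal D_1$ or $\mathcal D_2$.
3. From the first $N$ visits to each triple of $\mathcal C$ in $\mathcal D_1$, learn an $\epsilon/2$-optimal policy $\pi^{\rm new}$ that uses only triples in $\mathcal C$ (Appendix A.2).
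4. From each $(t,s)$, simulate $N$ rollouts of both policies. At each triple, rollout $j$ moves to the next state recorded at the $j$-th visit to that triple in $\mathcal D_2$. Let $\widehat G_t(s)$ be the difference of the average returns.
5. Return the sloped rule if $\eta\le\epsilon/H$, and the one-bit rule otherwise.

### 3.3 OPS for non-stationary transition settings

**Theorem 3.2 (Sample complexity of OPS).** Suppose that Assumption 2.2 holds and $\epsilon\le H$. With probability at least $1-\delta$, OPS returns an $(\epsilon,\eta)$-improvement once $n$ exceeds
$$\widetilde O\left(\frac{H^2}{d_m\max\{\eta,\epsilon/H\}^2}+\frac{H^3}{d_m\epsilon^2}\right).$$
For $\eta=0$ this is $\widetilde O(H^4/d_m\epsilon^2)$, and the output is Markov.

*Proof sketch.* The second term pays for the candidate. The first pays for estimating $G$ to accuracy $\Delta$, after which Lemma 3.1 applies. See Appendix A.2.

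**Optimality of sample complexity.** In much of the safe improvement literature the incumbent is $\mu$ itself, so that it can be evaluated on-policy. The exponent 4 is necessary even then.

**Theorem 3.3.** There is a universal $c>0$ with the following property. Let $H\ge24$, $\epsilon\le cH$ and $d_m\le1/(32H)$. Let $\pi^{\rm old}=\mu$ be the uniform policy on four states and two actions. If
$$n\le \frac{cH^4}{d_m\epsilon^2\log H},$$
then every learner, on some non-stationary MDP with full coverage, fails to return an $(\epsilon,0)$-improvement with probability greater than $1/25$.

The proof is in Appendix A.3.

## 4 Monotone improvement in stationary transition settings

### 4.1 Finite-horizon stationary setting

With stationary transitions, a learner can pool observations across time steps, and this saves a factor of $H$ in ordinary learning. Our main lower bound shows that the saving is lost under the safety requirement.

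**Theorem 4.1 (Lower bound in the stationary setting).** There is a universal $c>0$ with the following property. Let $H\ge4$, $0\le\eta\le\epsilon\le cH$, $d_m\le1/24$ and $\delta\le1/8$. There are two stationary MDPs with four states and two actions, a stationary behavior policy with full coverage in both, and a deterministic stationary incumbent, such that any learner returning an $(\epsilon,\eta)$-improvement with probability at least $1-\delta$ in both MDPs needs
$$n\ge\frac{cH^2\log(1/\delta)}{d_m\max\{\eta,\epsilon/H\}^2}.$$

*Proof sketch.* The MDP has two lanes. One is better by about $\psi=H/\sqrt{nd_m}$, and the data do not reveal which. The incumbent stays in its lane. During the first half of the episode, each lane change earns a bonus of up to a small constant times $\psi$. Changing lanes at every such step therefore gains about $H\psi$.

However, the last change that a policy makes risks $\psi$ for a smaller bonus, so it is unsafe in one of the two MDPs. Once that change is removed, the preceding change becomes the last. A linear invariant extends this induction to randomized policies and to $\eta>0$. See Appendix B.

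**Optimality and consequences.** Theorems 3.2 and 4.1 match for all $\eta\le\epsilon/\sqrt H$. Throughout that range, stationary and non-stationary MDPs have the same minimax rate. For larger $\eta$, Theorem 3.2 gives the unconstrained non-stationary rate.

Theorem 4.1 also constrains existing algorithms. Take $\eta\in[\epsilon/H,\epsilon]$, and suppose that a learner uses fewer than $cH^2/d_m\eta^2$ episodes and is $\epsilon$-optimal with probability at least $15/16$ in both MDPs. In one of them, with probability greater than $1/16$, its output is somewhere worse than the incumbent by more than $\eta$. Thus any learner attaining the unconstrained stationary rate sometimes does harm comparable to its own accuracy.

### 4.2 Infinite-horizon discounted setting

**Setup.** Put $\bar H=(1-\gamma)^{-1}$ and $L=\min\{S,\bar H\}$. The incumbent is stationary, and Definition 2.1 is read with discounted values. Following Chen and Jiang (2019), the data are $n$ independent transitions with $(s,a)\sim\nu$ and $s'\sim P(\cdot|s,a)$, where $\nu$ is any distribution. Coverage is defined with $\nu$ in place of $d_t^\mu$ and with $\pi^\star$ stationary. The upper bound below includes the case where $\nu$ is a discounted occupancy. The lower bound uses the freedom to choose $\nu$.

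**Theorem 4.2 (Sample complexity in the discounted setting).** Let $0\le\eta\le\epsilon\le\bar H$, and put
$$n^\star=\frac{\bar H^3}{d_m\max\{\eta,\epsilon/L\}^2}.$$

(a) Under two-policy coverage, $\widetilde O(n^\star)$ transitions suffice to return an $(\epsilon,\eta)$-improvement with probability at least $1-\delta$. For $\eta=0$ the output is stationary.

(b) There is a universal $c>0$ such that $cn^\star\log(1/\delta)$ transitions are necessary whenever $S\ge6$, $\gamma\ge1/2$, $\epsilon\le c\bar H$, $d_m\le1/(2S)$ and $\delta\le1/8$. This holds with two actions and full coverage.

The factor $S$ comes from the pigeonhole principle. There are only $S$ estimated gaps $\widehat G(s)$, so some threshold of size $O(S\Delta)$ is far from all of them. In a finite-horizon MDP each state has $H$ gaps, which is why four states already force the full price. The proof is in Appendix C.

## 5 Discussions

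**Safety at the start only.** Suppose that safety is required only at time 1. The learner can take $\Delta=\epsilon/4$ and follow $\pi^{\rm new}$ for the whole episode if $\widehat G_1(s_1)>\Delta$, and $\pi^{\rm old}$ otherwise. This adds only $\widetilde O(H^2/d_m\epsilon^2)$ episodes. The higher price arises because the guarantee must also hold later in the episode.

**Monotone sequences of policies.** Under full coverage, run OPS repeatedly on fresh data. In round $j$, use $\eta=0$, accuracy $\epsilon_j=2^{-j}H$, failure probability $\delta/(j(j+1))$, and the previous output as incumbent. With probability at least $1-\delta$, no true value ever decreases, and accuracy $\epsilon_j$ is reached after $\widetilde O(H^4/d_m\epsilon_j^2)$ episodes in total. This is optimal from any fixed deterministic stationary starting policy, by Theorem 4.1 after relabeling actions.

**The incumbent must be covered.** Coverage of one optimal policy is enough for ordinary learning, but not here. Consider a single decision with three actions, of which the first is the incumbent and is never logged. Let the success probabilities be $(\frac12,\frac12,\frac12-\theta)$, $(\frac12,\frac12-\theta,\frac12)$ or $(0,\frac12,\frac12)$. An optimal action is logged in each case. Only the incumbent is $0$-safe in both of the first two cases, and it is $\frac12$-suboptimal in the third. The three data distributions merge as $\theta\to0$. Hence no finite $n$ suffices for $\epsilon<1/2$ and $\delta<1/3$.

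## 6 Conclusion

Requiring that the true value never decrease raises the episode complexity of tabular offline RL to $\widetilde\Theta(H^4/d_m\epsilon^2)$ and removes the advantage of stationary transitions. We leave three questions open. Can a learner avoid the price by choosing its first policy after seeing data? What is the rate in stationary MDPs when the incumbent is the behavior policy? Can the one-bit rule be replaced by a Markov policy at the same cost?

# Appendix

## A Proofs for the finite-horizon non-stationary setting

### A.1 Proof of Lemma 3.1

**Sloped rule.** Put $b_t=2(H-t+1)\Delta$ and
$$W_t=\max\{V_t^{\rm old},\,V_t^{\rm new}-b_t\}.$$
Then $W_{H+1}=0$, and the threshold at time $t$ equals $b_t-\Delta=b_{t+1}+\Delta$.

If the rule follows $\pi^{\rm new}$ at $(t,s)$, then $G_t(s)>b_{t+1}$. Hence
$$\mathbb E[r_t+W_{t+1}]\ge V_t^{\rm new}(s)-b_{t+1}\ge W_t(s).$$
If it follows $\pi^{\rm old}$, then $G_t(s)\le b_t$. Hence
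$$\mathbb E[r_t+W_{t+1}]\ge V_t^{\rm old}(s)=W_t(s).$$
The claim follows from (1) and $b_t\le2H\Delta$.

**One-bit rule.** Let $W(\tau)$ be the true value at $(t,s_t)$ of the policy named by the updated mode. The mode changes to "new" only if $G_t>0$, and to "old" only if $G_t<0$. A change of mode therefore never lowers this value, so $W$ satisfies the hypothesis of (1). Mode "new" implies $G_t\ge-2\Delta$, and mode "old" implies $G_t\le2\Delta$. Thus $W\ge\max\{V^{\rm old},V^{\rm new}\}-2\Delta$. ∎

### A.2 Proof of Theorem 3.2

**Step 1: counts.** By multiplicative Chernoff bounds, the following all hold except with probability $3HSA\,e^{-kd_m/32}$:

- $\mathcal C$ contains every triple with $d_t^\mu\ge d_m$.
- $\mathcal C$ contains no triple with $d_t^\mu<d_m/4$.
- Every triple with $d_t^\mu\ge d_m/4$ has at least $N$ visits in each of $\mathcal D_1$ and $\mathcal D_2$.

For $n$ as in the theorem, the exceptional probability is at most $\delta/3$.

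**Step 2: a fictitious algorithm.** Generate each of $\mathcal D_1,\mathcal D_2$ by first drawing, for every triple, an independent infinite list of i.i.d. samples from $P_t(\cdot|s,a)$. The $j$-th visit to a triple reads entry $j$ of its list. This gives the data their correct law.

Consider the algorithm that reads the first $N$ entries of each list, whether or not they were observed. It coincides with OPS on the event of Step 1. We analyze it conditionally on $\mathcal D_0$, assuming that the first item of Step 1 holds. The lists are independent of $\mathcal D_0$, and we never condition on the visit counts in $\mathcal D_1$ or $\mathcal D_2$.

**Step 3: the candidate.** Form an MDP $M'$ in which every triple outside $\mathcal C$ has reward zero and leads to a new absorbing state with reward zero. Samples for these triples can be simulated. Since $\pi^\star$ uses only triples in $\mathcal C$, the optimal values at the original states are unchanged.

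For $N\ge\widetilde O(H^3/\epsilon^2)$, Lemma D.1 returns an $\epsilon/2$-optimal policy for $M'$, except with probability $\delta/3$. Replace each of its actions outside $\mathcal C$ by one inside $\mathcal C$. The replaced actions had value zero, so by (1) no value decreases. The resulting policy $\pi^{\rm new}$ has the same value in $M'$ as in the original MDP.

**Step 4: the comparison.** The candidate is independent of the lists for $\mathcal D_2$. Fix either policy and a starting point $(t,s)$. A rollout reads each list at most once, because time increases. Different rollouts read different entries and use fresh randomness for their actions. The $N$ returns are therefore i.i.d. in $[0,H]$, with mean equal to the true value.

Suppose that $N\ge2H^2\log(12HS/\delta)/\Delta^2$. By Hoeffding's inequality, all $2HS$ averages are within $\Delta/2$ of their means, except with probability $\delta/3$. Then $\|\widehat G_t-G_t\|_\infty\le\Delta$ for all $t$.

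**Step 5: splicing.** Apply Lemma 3.1. If $\eta\le\epsilon/H$, the output is $0$-safe and loses at most $2H\Delta=\epsilon/2$ relative to the candidate. Otherwise it loses at most $2\Delta=\eta/2\le\epsilon/2$ relative to either policy. In both cases it is an $(\epsilon,\eta)$-improvement. The requirements on $N$ give the stated bound on $n$. ∎

### A.3 Proof of Theorem 3.3

**Step 1: construction.** Put
$$m=\lfloor H/2\rfloor,\qquad B=H-m,\qquad \rho=4\epsilon/H,\qquad \theta=8\rho/B\le64\epsilon/H^2.$$
For small $c$ we have $\rho\le1$ and $\theta\le1/2$. Draw independent uniform signs $\sigma_1,\dots,\sigma_m$. The states are $z$, $x$, and two absorbing states $\mathsf{good}$ and $\mathsf{bad}$.

- At $z$, both actions lead to $x$ with probability $8d_m$ and otherwise stay at $z$.
- At $x$ and $t\le m$, the action *wait* earns $\rho$ and stays at $x$. The action *exit* leads to $\mathsf{good}$ with probability $(1+\sigma_t\theta)/2$, and otherwise to $\mathsf{bad}$.
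- For $t>m$, both actions at $x$ stay there and earn $1/2$, and $\mathsf{good}$ earns 1.

All other rewards are zero. The initial probabilities of $(z,x,\mathsf{good},\mathsf{bad})$ are $(\frac12-2d_m,\,2d_m,\,\frac14,\,\frac14)$.

Since $8d_mH\le1/4$, the mass at $z$ stays in $[\frac14,\frac12]$. The flow from $z$ to $x$ therefore lies in $[2d_m,4d_m]$ at every step, which gives full coverage. Half of the mass at $x$ exits at each step $t\le m$. Hence $d_t^\mu(x)\le8d_m$ and $d_t^\mu(x,\text{exit})\le4d_m$ for those $t$.

**Step 2: advantages.** Let $w_t=V_t^\mu(x)-B/2$. Then $w_{m+1}=0$ and
$$w_t=2\rho\sigma_t+\tfrac12(\rho+w_{t+1}).$$
By induction, $-4\rho\le w_t\le5\rho$. Define
$$D_t=Q_t^\mu(x,\text{wait})-Q_t^\mu(x,\text{exit})=\rho+w_{t+1}-4\rho\sigma_t.$$
If $\sigma_t=-1$, then $D_t>0$. If $\sigma_t=1$ and either $t=m$ or $\sigma_{t+1}=-1$, then $w_{t+1}\le\rho$ and $D_t<0$.

**Step 3: the posterior.** Let $Y_t$ be the number of exits to $\mathsf{good}$ at time $t$ minus the number to $\mathsf{bad}$. The likelihood factorizes over the signs, so they are independent given the data. The posterior log-odds of $\sigma_t$ are $Y_t\log\frac{1+\theta}{1-\theta}$. By Lemma D.2, this is at most $3\theta|Y_t|$ in absolute value.

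Given the signs, $Y_t$ is a sum of $n$ i.i.d. variables in $\{-1,0,1\}$. Each has absolute mean at most $4d_m\theta$ and variance at most $4d_m$. Put $\ell=\log(4H)$. By Bernstein's inequality and a union bound, with probability at least $3/4$,
$$\theta|Y_t|\le4nd_m\theta^2+\sqrt{8nd_m\theta^2\ell}+\tfrac43\theta\ell\qquad\text{for all }t\le m.$$
Under the hypotheses of the theorem, the right side is at most $1/3$ for small $c$. On this event, both values of every sign have posterior probability at least $1/(1+e)>1/4$.

**Step 4: every output can fail.** Condition on such data and on the learner's randomness.

Suppose first that the output is uniform at every history ending at $x$ with $t\le m$. Its value from $x$ is then at most $B/2+5\rho$, while always waiting earns $B/2+m\rho$. Since $(m-5)\rho>\epsilon$, the output is not $\epsilon$-optimal.

Otherwise, choose a history of this kind at which the output waits with probability $q\ne1/2$, with $t$ as large as possible. At that history, the value of the output minus that of the incumbent is exactly $(q-\frac12)D_t$. By Steps 2 and 3, this is negative with posterior probability at least $1/16$.

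The failure probability, averaged over the signs, is therefore at least $3/64>1/25$. ∎

## B Proofs for the finite-horizon stationary setting

### B.1 An unraveling lemma

Let $M_+$ and $M_-$ be two MDPs with the same states and with actions $\{0,1\}$. The incumbent always plays 0. The *gain* of a policy at a history is its value minus the incumbent's.

We call the pair a *ladder* if it has a set of *rungs* with the properties below. A rung is a time-state pair, or a state in the discounted case. It carries a level $k\ge1$ and a sign $i\in\{\pm1\}$.

1. Off the rungs, both actions have the same effect and no rung can be reached. The gain there is zero.
2. At a rung $(k,i)$ of $M_\sigma$, the advantage $Q^{\rm old}(\cdot,1)-V^{\rm old}(\cdot)$ equals $\rho_k-\sigma i\psi_k$.
3. From $(k,i)$, action 0 leads to $(k-1,i)$ with weight $\alpha_0$, and action 1 leads to $(k-1,-i)$ with weight $\alpha_1$. All other transitions leave the rungs. Level 0 counts as off the rungs.

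A weight is a transition probability, multiplied by $\gamma$ in the discounted case. The numbers $\rho_k,\psi_k,\alpha_0,\alpha_1$ do not depend on $\sigma$.

**Lemma B.1.** Suppose that for some $k_0\ge0$,
$$\rho_k\le0\ \text{ for }k\le k_0,\qquad \psi_k\ge2\rho_k+7\eta\ \text{ for }k>k_0. \tag{2}$$
If a policy is $\eta$-safe in both MDPs, then its gain is at most $5\eta$ at every history in both.

*Proof.* Let $\tau$ end at a rung $(k,i)$. Write $U(\tau)$ for the gain in $M_i$ and $F(\tau)$ for the gain in $M_{-i}$. Let $q$ be the probability of action 1 at $\tau$. Let $\tau_a$ extend $\tau$ by action $a$ and the successor in property 3. Action 1 reverses the sign, so the Bellman equations give
$$\begin{aligned}
U(\tau)&=q\,[\rho_k-\psi_k+\alpha_1F(\tau_1)]+(1-q)\,\alpha_0U(\tau_0),\\
F(\tau)&=q\,[\rho_k+\psi_k+\alpha_1U(\tau_1)]+(1-q)\,\alpha_0F(\tau_0).
\end{aligned} \tag{3}$$
Safety means $U,F\ge-\eta$. We prove by induction on the level that
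$$F+3U\le2\eta. \tag{4}$$
Together with safety, (4) implies $U\le\eta$ and $F\le5\eta$, which proves the lemma.

At level 0 both gains vanish. For $k\le k_0$, adding the equations in (3) shows inductively that $U+F\le0$. Hence $F+3U=3(U+F)-2F\le2\eta$.

For $k>k_0$, the induction hypothesis and safety give $U(\tau_1)+3F(\tau_1)\le16\eta$. By (3), (2) and the induction hypothesis at $\tau_0$,
$$F(\tau)+3U(\tau)\le q\,[4\rho_k-2\psi_k+16\eta]+(1-q)\,2\eta\le2\eta.\qquad∎$$

**Corollary B.2.** Assume (2) and $\eta\le\epsilon$. Suppose that at some initial state, some policy has gain at least $7\epsilon$ on average over the two MDPs. Suppose also that a learner returns an $(\epsilon,\eta)$-improvement with probability at least $1-\delta$ in both, where $\delta\le1/8$. Then the two data distributions satisfy $\mathrm{KL}\ge\frac13\log(1/\delta)$.

*Proof.* In one of the MDPs, an $\epsilon$-optimal policy must gain at least $6\epsilon>5\eta$ at that state. By Lemma B.1, no policy is an $(\epsilon,\eta)$-improvement in both. Apply Lemma D.2 to the event that the output is an improvement in $M_+$. This gives $\mathrm{KL}\ge\log\frac1{4\delta}\ge\frac13\log\frac1\delta$. ∎

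### B.2 Proof of Theorem 4.1

**Step 1: construction.** Put
$$\kappa=448\,\epsilon/H^2,\qquad\theta=24\kappa+336\,\eta/H.$$
Then $\theta=O(\max\{\eta,\epsilon/H\}/H)$. For small $c$ we have $\kappa\le1/(2H)$ and $\theta\le1/2$.

The states are two lanes $x_+,x_-$ and two absorbing states $\mathsf{good},\mathsf{bad}$, with rewards 1 and 0. In $M_\sigma$, the actions at $x_i$ are as follows.

| Action | Reward | Next state |
|---|---|---|
| 0 | $\frac12$ | $x_i$ w.p. $1-\frac1H$; $\ \mathsf{good}$ w.p. $\frac{1+\sigma i\theta}{2H}$; $\ \mathsf{bad}$ w.p. $\frac{1-\sigma i\theta}{2H}$ |
| 1 | $\frac12-\frac{\kappa H}4$ | $x_{-i}$ w.p. $1-\kappa$; $\ \mathsf{good}$ w.p. $\kappa$ |

**Step 2: the ladder.** The rung $(k,i)$ is lane $x_i$ with $k$ steps remaining. The incumbent's value there is $k/2+\sigma i\theta\phi_k$, where $\phi_0=0$ and
$$\phi_k=\Big(1-\frac1H\Big)\phi_{k-1}+\frac{k-1}{2H}.$$
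Since $(1-1/H)^{H-1}\ge1/3$, we have $\phi_k\ge k(k-1)/(12H)$. One Bellman backup shows that property 2 holds with
$$\rho_k=\frac\kappa2\Big(k-1-\frac H2\Big),\qquad\psi_k=\theta\big(\phi_k+(1-\kappa)\phi_{k-1}\big).$$
The weights are $\alpha_0=1-1/H$ and $\alpha_1=1-\kappa$.

Take $k_0=\lfloor H/2\rfloor+1$. For $k\le k_0$ we have $\rho_k\le0$. For $k>k_0$ we have $\rho_k\le\kappa H/4$ and
$$\psi_k\ge\theta H/48=\kappa H/2+7\eta.$$
Thus (2) holds.

**Step 3: the available gain.** Consider the policy that plays action 1 exactly at levels above $k_0$. By (3), its gain from $x_+$ at time 1, averaged over $\sigma$, is
$$\sum_{k=k_0+1}^H(1-\kappa)^{H-k}\rho_k\ \ge\ \frac\kappa4\cdot\frac{H(H-2)}8\ \ge\ \frac{\kappa H^2}{64}=7\epsilon.$$

**Step 4: the data.** Let $d_1$ be uniform. Let $\mu$ be uniform at the absorbing states, and let it play action 0 with probability $12d_m\le1/2$ in each lane. By symmetry the two lanes have equal mass at every time. That mass lies between $\frac14(1-1/H)^{H-1}\ge\frac1{12}$ and $\frac14$. Full coverage follows.

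The MDPs differ only in action 0 in the lanes. This action is played at most $6Hd_m$ times per episode in expectation. By Lemma D.2, each play contributes at most $3\theta^2/H$ to the divergence. The chain rule gives $\mathrm{KL}\le18nd_m\theta^2$. Corollary B.2 then yields
$$n\ge\frac{\log(1/\delta)}{54\,d_m\theta^2},$$
which is the claimed bound. ∎

## C Proofs for the infinite-horizon discounted setting

### C.1 Proof of Theorem 4.2(a)

Put $\Delta=\frac14\max\{\eta,\epsilon/L\}$.

**Estimation.** Repeat Steps 1–3 of Appendix A.2, with state-action pairs in place of triples and with the discounted part of Lemma D.1. This gives an $\epsilon/2$-optimal stationary candidate.

Truncate the rollouts after $T=\lceil\bar H\log(4\bar H/\Delta)\rceil$ steps, so that the bias is at most $\Delta/4$. At its $u$-th step, rollout $j$ reads entry $(j-1)T+u$ of the list for the current pair. For a fixed policy and starting state, no entry is read twice, so the returns are i.i.d. By Hoeffding's inequality, $O(\bar H^2\log(2S/\delta)/\Delta^2)$ rollouts give $\|\widehat G-G\|_\infty\le\Delta$, except with probability $\delta/3$.

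Since $\Delta\le\epsilon$, taking $N=\widetilde O(\bar H^3/\Delta^2)$ covers both tasks. This needs $\widetilde O(n^\star)$ transitions.

**Splicing.** If $\eta>\epsilon/L$, use the one-bit rule, whose analysis is unchanged. Otherwise choose a number $b\ge0$ as follows.

- If $\bar H\le S$, take $b=2\bar H\Delta$.
- If $S<\bar H$, take $b\in\{0,2\Delta,\dots,2S\Delta\}$ such that $(b-\Delta,b+\Delta]$ contains no value $\widehat G(s)$. Such a $b$ exists because these $S+1$ intervals are disjoint.

Follow $\pi^{\rm new}$ at $s$ if $\widehat G(s)>b-\Delta$, and follow $\pi^{\rm old}$ otherwise. Put $W=\max\{V^{\rm old},V^{\rm new}-b\}$.

Where the output follows $\pi^{\rm old}$, we have $G(s)\le b$. Hence
$$\mathbb E[r+\gamma W(s')]\ge V^{\rm old}(s)=W(s).$$
Where it follows $\pi^{\rm new}$, we have $G(s)>b-2\Delta=\gamma b$ for the first choice of $b$, and $G(s)>b\ge\gamma b$ for the second. Hence
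$$\mathbb E[r+\gamma W(s')]\ge V^{\rm new}(s)-\gamma b\ge W(s).$$
By (1), the output is $0$-safe and loses at most $b\le2L\Delta=\epsilon/2$ relative to the candidate. ∎

### C.2 Proof of Theorem 4.2(b)

**Step 1: construction.** Let $K=\min\{S-5,\lfloor\bar H\rfloor\}$, so that $K\ge L/6$. Put
$$\kappa=\frac{168\,\epsilon}{\bar HK},\qquad\theta=12\kappa+\frac{84\,\eta}{\bar H}.$$
Then $\theta=O(\max\{\eta,\epsilon/L\}/\bar H)$. For small $c$ we have $\kappa K\le1/2$ and $\theta\le1/2$.

The states $x_0,\dots,x_K,y_+,y_-$ have reward $1/2$. The absorbing states $\mathsf{good}$ and $\mathsf{bad}$ have rewards 1 and 0. Any remaining states are absorbing with reward 0. The transitions of $M_\sigma$ are as follows.

- At $y_i$, both actions stay with probability $\gamma$, lead to $\mathsf{good}$ with probability $(1-\gamma)(1+\sigma i\theta)/2$, and otherwise lead to $\mathsf{bad}$.
- At $x_k$, action 0 leads to $y_i$, where $i=(-1)^k$. At $x_0$, action 1 does the same.
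- At $x_k$ with $k\ge1$, action 1 leads to $\mathsf{good}$ with probability $\kappa$, and otherwise to $x_{k-1}$.

**Step 2: the ladder.** The value of $y_i$ is $\bar H/2+\sigma i\theta w$, where
$$w=\frac{\gamma\bar H}{2(1+\gamma)}\ge\frac{\bar H}6.$$
Thus $V^{\rm old}(x_k)=\bar H/2+\gamma\sigma(-1)^k\theta w$. The states $x_k$ with $k\ge1$ are rungs of level $k$ and sign $(-1)^k$. The weights are $\alpha_0=0$ and $\alpha_1=\gamma(1-\kappa)$, and
$$\rho_k=\frac{\gamma\kappa\bar H}2,\qquad\psi_k=\gamma\theta w(1+\alpha_1)\ge\frac{\theta\bar H}{12}=\kappa\bar H+7\eta.$$
So (2) holds with $k_0=0$.

**Step 3: the available gain.** For $j<K$ we have $\gamma^j\ge1/3$ and $(1-\kappa)^j\ge1/2$. By (3), the policy that always plays action 1 has gain from $x_K$, averaged over $\sigma$, equal to
$$\frac{\gamma\kappa\bar H}2\sum_{j=0}^{K-1}\alpha_1^j\ \ge\ \frac{\kappa\bar HK}{24}=7\epsilon.$$

**Step 4: the data.** Let $\nu$ give mass $d_m$ to each of the $2S$ pairs, and add the remaining mass to $(\mathsf{bad},0)$. The MDPs differ only at the four pairs with state $y_+$ or $y_-$. Therefore $\mathrm{KL}\le12nd_m\theta^2/\bar H$. Corollary B.2 gives
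$$n\ge\frac{\bar H\log(1/\delta)}{36\,d_m\theta^2},$$
which is the claimed bound. ∎

## D Technical lemmas

**Lemma D.1 (Li et al., 2024).** Let the rewards be known and lie in $[0,1]$.

(a) In a non-stationary $H$-horizon MDP, for any $\epsilon\in(0,H]$, $\widetilde O(H^3/\epsilon^2)$ independent next-state samples per triple $(t,s,a)$ suffice to compute a deterministic Markov policy that is $\epsilon$-optimal at every state, with probability at least $1-\delta$.

(b) In a discounted MDP, for any $\epsilon\in(0,\bar H]$, $\widetilde O(\bar H^3/\epsilon^2)$ independent samples per pair $(s,a)$ suffice for the same guarantee with a deterministic stationary policy.

**Lemma D.2.** For distributions $P,Q$ and any event $E$,
$$P(E^c)+Q(E)\ge\tfrac12e^{-\mathrm{KL}(P\|Q)}$$
(Bretagnolle and Huber, 1979). For $0\le\theta\le1/2$ we have $\log\frac{1+\theta}{1-\theta}\le3\theta$, and hence
$$\mathrm{KL}\Big(\mathrm{Ber}\big(\tfrac{1+\theta}2\big)\,\Big\|\,\mathrm{Ber}\big(\tfrac{1-\theta}2\big)\Big)=\theta\log\frac{1+\theta}{1-\theta}\le3\theta^2.$$
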